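# Robust PCA at the Noise Level with a Vanishing Fraction of Inliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an incoherent $n\times n$ matrix of rank $r$ whose entries are perturbed by independent symmetric noise. Each perturbation is at most $\zeta$ with probability at least $\alpha$ and may be arbitrarily large otherwise. Existing guarantees for small $\alpha$ either require $\zeta=0$ or have an error that grows with the entries of the matrix. We show that principal component pursuit with the Huber loss reaches the minimax mean absolute error $O(\zeta\sqrt{r/n}/\alpha)$ as soon as $\alpha\gtrsim\sqrt{r\log n/n}$, whatever the magnitude and conditioning of the matrix. A polynomial-time repair step also gives the minimax Frobenius error $O(\zeta\sqrt{rn}/\alpha)$. For bounded rank, it does so for $\alpha\gtrsim\log n/\sqrt n$ if the noise is identically distributed, and for $\alpha\gtrsim n^{-1/3}$ in general. All results allow missing entries. The proof averages the loss over the noise and uses the linear growth of this average in place of a bound on the entries.

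## 1 Introduction

Robust principal component analysis seeks a low-rank matrix $L^*$ from observations of which some are grossly wrong. Its standard estimator is principal component pursuit (PCP), which minimises an entrywise $\ell_1$ loss plus a nuclear norm [4, 6]. If $L^*$ is incoherent and the uncorrupted entries are exact, PCP returns $L^*$ itself. When the outliers are oblivious and have random signs, this remains true even as the fraction $\alpha$ of inliers tends to zero [8].

Less is known when the inliers carry noise of size $\zeta>0$. Chen, Fan, Ma and Yan [7] obtain the optimal error for well-conditioned matrices with a small fraction of outliers. For small $\alpha$, the best guarantee we know of is due to d'Orsi, Liu, Nasser, Novikov, Steurer and Tiegel [10]:
$$\|\hat L-L^*\|_F\lesssim\frac{\sqrt{rn}}{\alpha}\big(\zeta+\|L^*\|_\infty\big),$$
where $\|L^*\|_\infty$ is the largest absolute entry. This bound needs no incoherence. However, it does not vanish with the noise, and it worsens as the signal gets stronger. These works leave the following question open:

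> *When almost all entries are outliers, can an efficient estimator recover an incoherent matrix with an optimal error, proportional to the noise on the inliers alone?*

We show that it can. The table summarises the situation for full observation and bounded incoherence. Errors are per entry, in root mean square (RMS) or mean absolute value (MAE), up to constants.

| | Inlier fraction | Error | Restriction |
|---|---|---|---|
| [8] | $\sqrt{r/n}\,\mathrm{polylog}\,n$ | $0$ | $\zeta=0$ |
| [7] | close to $1$ | $\zeta\sqrt{r/n}$, RMS | bounded condition number |
| [10] | any | $(\zeta+\lVert L^*\rVert_\infty)\sqrt{r/n}/\alpha$, RMS | known bound on the entries |
| Theorem 1 | $\sqrt{r\log n/n}$ | $\zeta\sqrt{r/n}/\alpha$, MAE | none |
| Theorem 2 | $r^{3/2}\log n/\sqrt n$ | $\zeta\sqrt{r/n}/\alpha$, RMS | i.i.d. noise, or $\alpha\gtrsim r/n^{1/3}$ |

Our guarantees have four features: a) the error matches a lower bound without logarithmic loss, b) the singular values of $L^*$ play no role, c) recovery is exact when $\zeta=0$, and d) if the inlier noise is Gaussian, Theorem 1 holds for the original PCP, tuned without knowing $\zeta$, $\alpha$ or $r$.

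Section 2 states the model and Section 3 describes the averaged objective. The guarantees are in Section 4 and their proofs are outlined in Section 5. The Appendix contains the complete proofs.

### 1.1 Related work

**Exact recovery.** PCP was analysed in [4, 6]. Ganesh et al. [13] allow any constant fraction of outliers with random signs. Li [17] treats a small constant fraction together with missing entries, and Chen et al. [8] allow a vanishing fraction of inliers. These proofs construct dual certificates.

**Noisy recovery.** The stability bound of Zhou et al. [23] vanishes with the noise but loses polynomial factors in $n$. The leave-one-out analysis of [7] removes this loss when outliers are few, with a polynomial dependence on the condition number. Another line of work constrains the entries of the estimator [1, 2, 10, 12], and the size of the constraint then enters the error.

**Oblivious outliers in regression.** After averaging over the noise, the Huber loss has curvature proportional to the inlier fraction [22, 11]. Pesme and Flammarion [19] show that Gaussian noise turns the absolute loss itself into a function that is quadratic near the truth and linear far from it. Lemma 1 is a scalar form of these facts.

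**Techniques.** Contraction is a standard tool for Lipschitz losses with a nuclear-norm penalty [2, 12]. Projecting random signs on a subspace and bounding the largest coordinate comes from work on $\ell_1$ embeddings [20, 9]. Kelner et al. [14] complete most of a matrix and then fix the remaining rows and columns by regression. Geometrically decreasing entrywise thresholds appear in [18]. Our repair step uses both ideas.

## 2 Problem formulation

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. All constants, including those hidden in $\lesssim$, are absolute, and $n\ge3$.

**(A.1) Observations.** The matrix $L^*\in\mathbb R^{n\times n}$ is fixed and $Y=L^*+N$. We see $Y_{ij}$ when $\omega_{ij}=1$. The $\omega_{ij}$ are i.i.d. Bernoulli$(p)$ and independent of $N$.

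**(A.2) Incoherence.** $L^*$ has rank $r\ge1$ and compact singular value decomposition $U\Sigma V^\top$. The rows $U_i,V_j\in\mathbb R^r$ satisfy
$$\|U_i\|_2^2,\ \|V_j\|_2^2\le\gamma:=\frac{\mu r}{n},\qquad\text{and}\qquad\|UV^\top\|_\infty\le\frac{\sqrt{\nu r}}{n}.$$

**(A.3) Oblivious noise.** The $N_{ij}$ are independent and symmetric, and $\mathbb P(|N_{ij}|\le\zeta)\ge\alpha$ for some $\zeta\ge0$ and $\alpha\in(0,1]$.

Assumption (A.3) is the noise model of [10]. It requires no moments and allows a different law for each entry. In (A.2) one can always take $\nu=\mu^2r$. Some incoherence is needed for a bound that ignores the magnitude of $L^*$, since a matrix with one huge entry looks like an outlier. We also consider the following variant.

**(A.3′) Gaussian noise with outliers.** $N_{ij}=\zeta g_{ij}+b_{ij}$, where all variables are independent, $g_{ij}\sim\mathcal N(0,1)$, $b_{ij}$ is symmetric and $\mathbb P(b_{ij}=0)\ge\alpha$.

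Let $h_\zeta(x)$ equal $x^2/(2\zeta)$ for $|x|\le\zeta$ and $|x|-\zeta/2$ otherwise, with $h_0(x)=|x|$. The estimator $\hat L$ is any minimiser of
$$F(L)=\sum_{i,j}\omega_{ij}\,\rho(Y_{ij}-L_{ij})+\lambda\|L\|_*,\qquad\lambda=C_0\sqrt{np}.\tag{1}$$
Under (A.3) we take $\rho=h_{2\zeta}$, which gives the penalised form of stable PCP. Under (A.3′) we take $\rho=|\cdot|$, which gives PCP itself. We treat convex programs as solved exactly.

## 3 Smoothing and structure of the objective function

Averaging over the noise gives the loss a definite shape, whatever the outliers are.

**Lemma 1.** *Under (A.3) or (A.3′), with the corresponding $\rho$, for all $x\in\mathbb R$,*
$$\mathbb E\big[\rho(N_{ij}-x)-\rho(N_{ij})\big]\ge\tfrac\alpha2\,h_\zeta(x).$$

The natural measure of an error matrix $\Delta$ is therefore
$$H(\Delta)=\sum_{i,j}h_\zeta(\Delta_{ij}).$$
Its curvature vanishes far from zero, which is why earlier analyses bound the entries. We use its linear growth instead. Set
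$$\Delta_\perp=(I-UU^\top)\Delta(I-VV^\top),\qquad\mathcal P\Delta=\Delta-\Delta_\perp.$$
The map $\mathcal P$ is the orthogonal projection on the tangent space at $L^*$, which has dimension at most $2rn$.

**Lemma 2.** *For all matrices $W$ and $\Delta$,*
$$\langle W,\Delta\rangle\le\|W\|_F\sqrt{2\zeta H(\Delta)}+\|W\|_\infty H(\Delta),\tag{2}$$
$$\langle W,\Delta\rangle\le\|W_\perp\|_{\rm op}\|\Delta_\perp\|_*+\|\mathcal PW\|_F\sqrt{2\zeta H(\Delta)}+\|\mathcal PW\|_\infty H(\Delta).\tag{3}$$

In (3), the first term will be absorbed by the penalty and the last by the averaged loss. Only the middle term produces an error, and it vanishes with $\zeta$.

## 4 Recovery guarantees

**Theorem 1.** *There are constants $C_0,C_1,C_2$ with the following property. Assume (A.1), (A.2), either (A.3) or (A.3′), and*
$$\alpha^2pn\ge C_1\,r\,(\mu\log n+\nu).\tag{4}$$
*With probability at least $1-n^{-10}-e^{-10\sqrt{np}}$, every minimiser of (1) satisfies*
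$$H(\hat L-L^*)\le C_2\frac{\zeta rn}{\alpha^2p},\qquad\frac{\|\hat L-L^*\|_1}{n^2}\lesssim\frac\zeta\alpha\sqrt{\frac r{pn}},\qquad\|\hat L-L^*\|_F\lesssim\frac{\zeta\sqrt{\mu r^3n}}{\alpha^2p}.$$
*In particular, $\hat L=L^*$ if $\zeta=0$.*

The rank may be as large as a constant times $\alpha^2pn/\log n$ when the incoherence is bounded. Even for $\zeta=0$, condition (4) improves on [4, 17, 8], which need at least two logarithms. For constant $\alpha$ and $\nu\lesssim\mu\log n$ it reads $pn\gtrsim\mu r\log n$, the order that is necessary even without outliers [5].

The first bound says that the Frobenius error is $O(\zeta\sqrt{rn/p}/\alpha)$ once each entry's error is truncated at $\zeta$. The untruncated third bound has this order when $\mu,r,\alpha,p$ are constants. In general a few rows or columns could carry larger errors, and we now repair them.

**Repair step.** Suppose that $\zeta>0$ and that $\zeta,\alpha,\mu,r,p$ are given. Put $\chi=1$ if the $N_{ij}$ are identically distributed and $\chi=1/\alpha$ otherwise. Define
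$$T=\lceil\log_2(2n^2)\rceil,\qquad H_0=\frac{2C_2\zeta rn}{\alpha^2p},\qquad t_k=2^{T-k}\big(\zeta+C_4\chi\gamma^2H_0\big).$$
Assign each observed entry independently to fold $0$ with probability $1/2$, and to each of the folds $1,\dots,T$ with probability $1/(2T)$. Let $\hat L$ minimise (1) on fold $0$, with $p/2$ in place of $p$. Write $\mathrm{clip}(X,t)$ for the matrix whose $(i,j)$ entry is the point of $[X_{ij}-t,X_{ij}+t]$ nearest to $\hat L_{ij}$.

Start from $X^{(0)}=\hat L$. For $k=1,\dots,T$:

1. Set $t=t_{k-1}$, $M=\mathrm{clip}(X^{(k-1)},t)$, $s=2t\sqrt{\mu r}$ and $\ell(x)=\sqrt{s^2+x^2}$.
2. For each row $i$, let $\hat c_i$ minimise $\sum_{j:(i,j)\in\text{fold }k}\ell\big(Y_{ij}-(M^\top c)_j\big)$ over $c\in\mathbb R^n$ with $\|c\|_2^2\le\gamma$.
3. For each column $j$, let $\hat d_j$ minimise $\sum_{i:(i,j)\in\text{fold }k}\ell\big(Y_{ij}-(Md)_i\big)$ over $d\in\mathbb R^n$ with $\|d\|_2^2\le\gamma$.
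4. Set $X^{(k)}_{ij}=\hat c_i^\top M\hat d_j$.

The output is $\tilde L=\mathrm{clip}(X^{(T)},t_T)$. Beyond (1), this takes $O(n\log n)$ convex programs in $n$ variables.

**Theorem 2.** *There are constants $C_3,C_4$ with the following property. Assume (A.1)–(A.3), $\zeta>0$, and*
$$\alpha^2pn\ge C_3\,\mu^2r^2(r+\log n)\log n.\tag{5}$$
*With probability at least $1-n^{-5}$,*
$$\|\tilde L-L^*\|_F^2\lesssim\frac{\zeta^2rn}{\alpha^2p}\Big(1+\frac{\chi\mu^2r^3}{\alpha^2pn}\Big),\qquad\|\tilde L-L^*\|_\infty\lesssim\zeta\Big(1+\frac{\chi\mu^2r^3}{\alpha^2pn}\Big).$$

For identically distributed noise, (5) makes the parenthesis a constant. For arbitrary laws it is a constant once $\alpha^3pn\ge\mu^2r^3$. In both cases we obtain the bound of [10] with the term $\|L^*\|_\infty$ removed.

A standard Bayesian argument shows that these rates cannot be improved.

**Proposition 3.** *Let $\alpha\le1/2$ and $\zeta>0$, and suppose that some matrix satisfies (A.2). Let $\mathcal L$ be the set of matrices satisfying (A.2) with parameters $(r,2\mu,2\nu)$. There is an i.i.d. noise law satisfying (A.3) under which every estimator $\check L$ has*
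$$\sup_{L^*\in\mathcal L}\mathbb E\|\check L-L^*\|_F^2\gtrsim\frac{\zeta^2rn}{\alpha^2p},\qquad\sup_{L^*\in\mathcal L}\frac{\mathbb E\|\check L-L^*\|_1}{n^2}\gtrsim\frac\zeta\alpha\sqrt{\frac r{\mu pn}}.$$

Thus no estimator is more accurate than a single inlier when $\alpha^2pn\ll r$. For bounded incoherence, Theorem 1 covers all other values of $\alpha^2pn$ up to one logarithm.

## 5 Sketch of proof

By Lemma 1, the expected increase of $F$ from $L^*$ to $L^*+\Delta$ is at least $\Gamma(\Delta)+\lambda\langle UV^\top,\Delta\rangle$, where
$$\Gamma(\Delta)=\tfrac{\alpha p}2H(\Delta)+\lambda\|\Delta_\perp\|_*.$$
Since $F$ is convex, it suffices to show that the actual increase is positive on one level set of $\Gamma$. Contraction reduces the fluctuations there to the linear form $\langle G,\Delta\rangle$, where $G_{ij}=\varepsilon_{ij}\omega_{ij}$ and the $\varepsilon_{ij}$ are independent uniform signs. Lemma 2 then calls for three norms of $G$.

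**Lemma 4.** *If $np\ge\log n$, then*
$$\mathbb E\|G\|_{\rm op}\lesssim\sqrt{np},\qquad\mathbb E\|\mathcal PG\|_F\le\sqrt{2prn},\qquad\mathbb E\|\mathcal PG\|_\infty\lesssim\sqrt{p\gamma\log n}+\gamma\log n.$$

The first norm fixes $\lambda$ and the second gives the rate. The third must be small compared with the slope $\alpha p$ of the averaged loss, which is ensured by (4).

For Theorem 2, a crude entrywise estimate turns the bound on $H$ into a Frobenius bound.

**Lemma 5.** *Let $t\ge\zeta$ and $m_{ij}=\min\{(\hat L_{ij}-L^*_{ij})^2,4t^2\}$. Then $\sum_{i,j}m_{ij}\le4tH(\hat L-L^*)$. If $\|X-L^*\|_\infty\le t$, then $(\mathrm{clip}(X,t)_{ij}-L^*_{ij})^2\le m_{ij}$ for all $i,j$.*

It remains to show that each round halves the entrywise error. By incoherence, every row of $L^*$ is a combination of all its rows with coefficients of norm at most $\sqrt\gamma$. Such combinations average out the errors of $M$. The residual $(L^*)^\top(\hat c_i-e_i)$ lies in the true row space, so a bound on its Euclidean norm controls each coordinate. No singular value is inverted at any point.

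## 6 Conclusion

An incoherent low-rank matrix can be recovered efficiently, at the minimax rate set by the inlier noise, when almost all its entries are oblivious outliers. In mean absolute error, PCP with the Huber loss does this over the whole informative range up to a logarithm.

Our Frobenius guarantee covers a smaller range. For $p=1$ and bounded incoherence, it needs $r$ below roughly $(\alpha^2n)^{1/3}$. For noise that is not identically distributed, it is sharp only when $\alpha\gtrsim r/n^{1/3}$. We do not know whether these two restrictions can be removed.

# Appendix

The concentration results that we use are stated in Appendix E.

## A General results on the objective function

**Proof of Lemma 1.** Drop the indices and let $\Phi(x)=\mathbb E[\rho(N-x)-\rho(N)]$. This is finite because $\rho$ is Lipschitz, and even because $N$ is symmetric. Take $x\ge0$.

If $\rho=|\cdot|$, the identity $\frac12(|N-x|+|N+x|)=\max(|N|,x)$ gives
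$$\Phi(x)=\int_0^x\mathbb P(|N|\le u)\,du.$$
For $\zeta=0$ the integrand is at least $\alpha$. Under (A.3′) with $\zeta>0$, it is at least $\alpha\,\mathbb P(|g|\le u/\zeta)$. By concavity, this is at least $\frac\alpha2\min(u/\zeta,1)=\frac\alpha2h_\zeta'(u)$.

Under (A.3) with $\zeta>0$, the derivative $\rho'$ is odd and nondecreasing, with slope $1/(2\zeta)$ on $[-2\zeta,2\zeta]$. Keeping only the event $|N|\le\zeta$, we get
$$\Phi'(x)=\mathbb E\big[\rho'(x-N)-\rho'(-N)\big]\ge\alpha\,\frac{\min(x,\zeta)}{2\zeta}=\tfrac\alpha2h_\zeta'(x).$$
Integrating concludes the proof. ∎

**Proof of Lemma 2.** Write $\Delta=A+B$, where $A$ is $\Delta$ truncated entrywise to $[-\zeta,\zeta]$. For $\zeta>0$ we have $H(\Delta)=\|A\|_F^2/(2\zeta)+\|B\|_1$. For $\zeta=0$ we have $A=0$ and $H(\Delta)=\|B\|_1$. In both cases $\|A\|_F\le\sqrt{2\zeta H(\Delta)}$ and $\|B\|_1\le H(\Delta)$, which gives (2).

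For (3), write $\langle W,\Delta\rangle=\langle W_\perp,\Delta_\perp\rangle+\langle\mathcal PW,\Delta\rangle$ and apply (2) to $\mathcal PW$. ∎

**Proof of Lemma 4.** By (A.2),
$$\|\mathcal P(e_ie_j^\top)\|_F^2=1-(1-\|U_i\|_2^2)(1-\|V_j\|_2^2)\le2\gamma.$$
Since $(\mathcal PW)_{ij}=\langle\mathcal PW,\mathcal P(e_ie_j^\top)\rangle$, it follows that
$$\|\mathcal PW\|_\infty\le\sqrt{2\gamma}\,\|\mathcal PW\|_F\ \text{ for all }W,\qquad\|\mathcal P(e_ie_j^\top)\|_\infty\le2\gamma.\tag{6}$$
Thus $(\mathcal PG)_{ij}=\langle G,\mathcal P(e_ie_j^\top)\rangle$ is a sum of independent centred terms bounded by $2\gamma$, with total variance at most $2p\gamma$. Lemma 7(a) gives the third bound.

The entries of $G$ are uncorrelated with variance $p$, so $\mathbb E\|\mathcal PG\|_F^2\le2prn$. This gives the second bound.

By Lemma 7(a), the largest row or column sum of $\omega$ has expectation $O(np+\log n)$. Applying Lemma 7(c) conditionally on $\omega$ gives the first bound. ∎

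## B Proof of Theorem 1

Let $K$ be a constant chosen below, and take $C_0,C_1,K\ge1$. Fix $R>0$ with $R\ge K\zeta rn/\alpha$, and consider the compact set $\mathcal S=\{\Delta:\Gamma(\Delta)\le R\}$. On $\mathcal S$,
$$\|\Delta_\perp\|_*\le\frac R\lambda,\qquad H(\Delta)\le\frac{2R}{\alpha p},\qquad2\zeta H(\Delta)\le\frac{4R^2}{Krnp}.$$
Hence (3) gives, for every $W$ and every $\Delta\in\mathcal S$,
$$\langle W,\Delta\rangle\le R\left(\frac{\|W_\perp\|_{\rm op}}{C_0\sqrt{np}}+\frac{2\|\mathcal PW\|_F}{\sqrt{Krnp}}+\frac{2\|\mathcal PW\|_\infty}{\alpha p}\right).\tag{7}$$
Put $\theta=C_0^{-1}+K^{-1/2}+C_1^{-1/2}$. Condition (4) implies $\gamma\log n\le\alpha^2p/C_1$ and $np\ge\log n$.

**Size of $\mathcal S$.** Take $W=G$ in (7). Lemma 4 and $\|G_\perp\|_{\rm op}\le\|G\|_{\rm op}$ give
$$\mathbb E\sup_{\Delta\in\mathcal S}\langle G,\Delta\rangle\lesssim\theta R.$$
Next take $W$ of unit Frobenius norm, and then $W=\pm e_ie_j^\top$. By (6), every $\Delta\in\mathcal S$ satisfies
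$$\|\Delta\|_F\lesssim R\Big(\frac\theta{\sqrt{np}}+\frac{\sqrt\gamma}{\alpha p}\Big),\qquad\|\Delta\|_\infty\lesssim R\Big(\frac\theta{\sqrt{np}}+\frac\gamma{\alpha p}\Big).\tag{8}$$

**Fluctuations.** Let $f_{ij}(x)=\omega_{ij}[\rho(N_{ij}-x)-\rho(N_{ij})]$ and $u=10\min(\log n,\sqrt{np})$. By (8), on $\mathcal S$,
$$\sqrt{pu}\,\|\Delta\|_F\lesssim R\Big(\theta+\sqrt{\frac{\gamma\log n}{\alpha^2p}}\Big)\lesssim\theta R,\qquad u\|\Delta\|_\infty\lesssim R\Big(\theta+\frac{\gamma\log n}{\alpha p}\Big)\lesssim\theta R.$$
Lemma 6 therefore shows that, with probability at least $1-e^{-u}$,
$$\sum_{i,j}f_{ij}(\Delta_{ij})\ge\sum_{i,j}\mathbb Ef_{ij}(\Delta_{ij})-C\theta R\qquad\text{for all }\Delta\in\mathcal S.\tag{9}$$
Here $C$ does not depend on $C_0,C_1,K$. By Lemma 1, the sum of expectations is at least $\frac{\alpha p}2H(\Delta)$.

**Penalty.** Every matrix $UV^\top+W$ with $W=W_\perp$ and $\|W\|_{\rm op}\le1$ is a subgradient of the nuclear norm at $L^*$. Hence
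$$\|L^*+\Delta\|_*-\|L^*\|_*\ge\langle UV^\top,\Delta\rangle+\|\Delta_\perp\|_*.$$
Apply (7) to $W=-\lambda UV^\top$, for which $W_\perp=0$. Using (A.2) and (4),
$$-\lambda\langle UV^\top,\Delta\rangle\le2C_0R\Big(\frac1{\sqrt K}+\sqrt{\frac{\nu r}{\alpha^2pn}}\Big)\le2C_0\big(K^{-1/2}+C_1^{-1/2}\big)R.$$

**Conclusion.** Choose $C_0\ge4C$. Then choose $K$ and $C_1$ so that $(C+2C_0)(K^{-1/2}+C_1^{-1/2})\le1/4$. On the event (9),
$$F(L^*+\Delta)-F(L^*)\ge\Gamma(\Delta)-R/2\qquad\text{for all }\Delta\in\mathcal S.$$
Suppose that a minimiser has $\Gamma(\hat L-L^*)>R$. Some point $L^*+\Delta$ of the segment from $L^*$ to $\hat L$ then has $\Gamma(\Delta)=R$. Convexity gives $F(L^*+\Delta)\le F(L^*)$, a contradiction. So every minimiser has $\hat L-L^*\in\mathcal S$.

If $\zeta=0$, this conclusion has probability at least $1-e^{-u}$ for every $R>0$. The conclusions are nested, so letting $R\downarrow0$ gives $\hat L=L^*$ with the same probability.

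If $\zeta>0$, take $R=K\zeta rn/\alpha$. The bound on $H$ follows with $C_2=2K$. Apply (2) with $W$ the sign matrix of $\hat L-L^*$, and put $\eta=\sqrt{r/(\alpha^2pn)}\le1$. This gives $n^{-2}\|\hat L-L^*\|_1\lesssim\zeta(\eta+\eta^2)\le2\zeta\eta$. The Frobenius bound follows from (8), since $1/\sqrt{np}\le\sqrt\gamma/(\alpha p)$. ∎

## C Proof of Theorem 2

**Proof of Lemma 5.** If $|x|\le\zeta$, then $x^2=2\zeta h_\zeta(x)\le4t\,h_\zeta(x)$. If $|x|>\zeta$, then $\min(x^2,4t^2)\le2t|x|\le4t\,h_\zeta(x)$. This proves the first claim.

For the second, the interval $[X_{ij}-t,X_{ij}+t]$ has length $2t$ and contains $L^*_{ij}$. Projecting $\hat L_{ij}$ on it cannot increase the distance to $L^*_{ij}$, and leaves that distance at most $2t$. ∎

**Initial estimate.** Fold $0$ is a Bernoulli$(p/2)$ sample. For large $C_3$, condition (5) implies (4) with $p/2$ in place of $p$ and with $\nu=\mu^2r$. It also implies $np/2\ge\log^2n$ and $H_0\le\zeta n^2$. By Theorem 1, with probability at least $1-2n^{-10}$,
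$$H(\hat L-L^*)\le H_0.$$
We work on this event. Since $|x|\le\zeta+h_\zeta(x)$, it gives $\|X^{(0)}-L^*\|_\infty\le\zeta+H_0\le t_0$.

We prove by induction that $\|X^{(k)}-L^*\|_\infty\le t_k$. Fix a round $k$ and a row $i$. Let $J$ be the set of columns $j$ such that $(i,j)$ is in fold $k$, and put
$$t=t_{k-1},\qquad q=\frac p{2T},\qquad\delta=\frac t{8\sqrt\gamma}.$$

**Properties of the fold.** Each column belongs to $J$ independently with probability $q$, and (5) gives $q\gtrsim C_3\gamma\log n$. By Lemma 7(b), with probability at least $1-n^{-10}$,
$$\tfrac q2I\preceq\sum_{j\in J}V_jV_j^\top\preceq2qI.\tag{10}$$

With the notation of Lemma 5, let $m_j=\sum_lm_{lj}$. These numbers depend only on fold $0$. They satisfy $m_j\le4nt^2$ and $\sum_jm_j\le4tH_0$. Given the positions and values in fold $0$, the other entries belong to fold $k$ independently, each with probability $q/(1-p/2)\le2q$. By Lemma 7(a), with probability at least $1-n^{-10}$,
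$$b^2:=\gamma\sum_{j\in J}m_j\lesssim\gamma\big(qtH_0+nt^2\log n\big).$$
Using $t\ge C_4\chi\gamma^2H_0$, $\chi\le\alpha^{-2}$ and (5), we deduce that
$$\frac{\chi b^2}{q\delta^2}\lesssim\frac{\chi\gamma^2H_0}t+\frac{\chi\gamma^2n\log n}q\lesssim\frac1{C_4}+\frac1{C_3}.\tag{11}$$

Now condition on all fold assignments and on the noise in folds $0,\dots,k-1$. Assume (10), (11) and $\|X^{(k-1)}-L^*\|_\infty\le t$. The matrix $M$ is then fixed, and the noise variables in fold $k$ are independent with their original laws.

**The row regression.** Let $f(c)$ be the objective of step 2 and let $D=M-L^*$. The vector $c^*=UU^\top e_i$ is feasible, and $(L^*)^\top c^*$ is row $i$ of $L^*$. Define
$$w(c)=(L^*)^\top(c-c^*),\qquad x(c)=w(c)+D^\top c.$$
Then $f(c)=\sum_{j\in J}\ell(N_{ij}-x_j(c))$. We will show that $\|w(\hat c_i)\|_2\le\delta$.

Let $\mathcal C$ be the set of feasible $c$ with $\|w(c)\|_2\le\delta$. The vector $w(c)$ lies in the range of $V$, so $\|w(c)\|_\infty\le\sqrt\gamma\,\delta=t/8$ on $\mathcal C$. By Lemma 5, the columns of $D$ satisfy $\|De_j\|_2^2\le m_j\le4nt^2$. Hence every feasible $c$ has
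$$\|D^\top c\|_\infty\le2t\sqrt{\gamma n}=s,\qquad\sum_{j\in J}(D^\top c)_j^2\le b^2.\tag{12}$$
In particular, $\|x(c)\|_\infty\le2s$ on $\mathcal C$.

**Expected increase.** Let $\Psi_j(x)=\mathbb E[\ell(N_{ij}-x)-\ell(N_{ij})]$, which is even and vanishes at $0$. We have
$$\ell''(x)=\frac{s^2}{(s^2+x^2)^{3/2}},\qquad|(\log\ell'')'|\le\frac3{2s}.$$
So for $|x|\le2s$, the value $\Psi_j''(x)$ is within a factor $e^3$ of $a_j:=\mathbb E\ell''(N_{ij})$.

Since $s\ge\zeta$, we have $\alpha/(3s)\le a_j\le1/s$. All the $a_j$ coincide when the noise is identically distributed. With $a=\min_ja_j$, we therefore have $a_j\le3\chi a$ in both cases, and
$$ax^2\lesssim\Psi_j(x)\lesssim\chi ax^2\qquad\text{for }|x|\le2s.$$

Take $c\in\mathcal C$ with $\|w(c)\|_2=\delta$. By (10), (12) and the inequality $(y+z)^2\ge y^2/2-z^2$,
$$\sum_{j\in J}x_j(c)^2\ge\frac{q\delta^2}4-b^2,\qquad\sum_{j\in J}x_j(c^*)^2\le b^2.$$
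For large $C_3$ and $C_4$, (11) then yields
$$\mathbb E[f(c)-f(c^*)]\gtrsim aq\delta^2\gtrsim\frac s\alpha\Lambda,\tag{13}$$
where, by (5),
$$\Lambda:=\frac{\alpha^2q\delta^2}{s^2}=\frac{\alpha^2qn}{256\mu^2r^2}\gtrsim C_3(r+\log n).$$

**Fluctuations.** Apply Lemma 6 on the index set $J$, with all $\omega_j=1$. The functions are
$$z\mapsto\ell(N_{ij}-x_j(c^*)-z)-\ell(N_{ij}-x_j(c^*)),$$
and the vectors are the restrictions to $J$ of $z(c)=w(c)+D^\top(c-c^*)$ for $c\in\mathcal C$.

By (10) and (12), these vectors have Euclidean norm at most $\delta\sqrt{2q}+2b$ and entries at most $3s$ in absolute value. Moreover,
$$\mathbb E\sup_{c\in\mathcal C}\sum_{j\in J}\varepsilon_jz_j(c)\le\delta\,\mathbb E\Big\|\sum_{j\in J}\varepsilon_jV_j\Big\|_2+2\sqrt\gamma\,\mathbb E\Big\|\sum_{j\in J}\varepsilon_jDe_j\Big\|_2\le\delta\sqrt{2qr}+2b.$$
By (11), $b\lesssim\delta\sqrt q=s\sqrt\Lambda/\alpha$. So with probability at least $1-n^{-10}$, uniformly on $\mathcal C$, the difference $f(c)-f(c^*)$ falls below its expectation by at most a constant times
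$$\frac s\alpha\Big(\sqrt{\Lambda(r+\log n)}+\log n\Big).$$
For large $C_3$ this is smaller than the lower bound in (13). Thus $f(c)>f(c^*)$ for every feasible $c$ with $\|w(c)\|_2=\delta$. Convexity along the segment from $c^*$ to $\hat c_i$ gives
$$\|(L^*)^\top(\hat c_i-e_i)\|_2=\|w(\hat c_i)\|_2\le\delta.$$
The transposed argument gives $\|L^*(\hat d_j-e_j)\|_2\le\delta$ for each column $j$.

**Halving the error.** Decompose
$$X^{(k)}_{ij}-L^*_{ij}=\hat c_i^\top D\hat d_j+\hat c_i^\top L^*(\hat d_j-e_j)+w_j(\hat c_i).$$
By Lemma 5, the first term has absolute value at most $\gamma\|D\|_F\le2\gamma\sqrt{tH_0}$. This is at most $t/4$ if $C_4\ge64$. Each of the other two has absolute value at most $\sqrt\gamma\,\delta=t/8$. Hence $\|X^{(k)}-L^*\|_\infty\le t/2=t_k$, which completes the induction.

A union bound over rounds, rows and columns gives a failure probability of at most $(2+6nT)n^{-10}\le n^{-5}$. A last application of Lemma 5 gives
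$$\|\tilde L-L^*\|_F^2\le4t_TH_0,\qquad\|\tilde L-L^*\|_\infty\le2t_T.$$
Substituting the values of $t_T$ and $H_0$ proves the theorem. ∎

## D Proof of Proposition 3

Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma=\zeta/(3\alpha)$. It satisfies (A.3), because $\mathbb P(|g|\le3\alpha)\ge\alpha$ for $\alpha\le1/2$ by concavity.

Take $U,V$ as in (A.2). Draw $L^*=(\tau U+Z)V^\top$, where $Z\in\mathbb R^{n\times r}$ has i.i.d. $\mathcal N(0,\sigma^2/p)$ entries. As $\tau\to\infty$, the column projector and the polar factor of $L^*$ converge to $UU^\top$ and $UV^\top$. Its row space is the range of $V$. We may therefore fix $\tau$ such that $\mathbb P(L^*\in\mathcal L)\ge0.95$.

Given the data, row $i$ of $Z$ is Gaussian with covariance $\sigma^2S_i^{-1}$, where
$$S_i=pI+\sum_l\omega_{il}V_lV_l^\top,\qquad\mathbb ES_i=2pI.$$
Fix $j$ with $V_j\ne0$. By Cauchy–Schwarz, the posterior variance of $L^*_{ij}$ satisfies
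$$\sigma^2V_j^\top S_i^{-1}V_j\ge\frac{\sigma^2\|V_j\|_2^4}{V_j^\top S_iV_j}.$$
By Markov's inequality, this is at least $\sigma^2\|V_j\|_2^2/(4p)$ with probability at least $1/2$. A Gaussian variable lies at least one standard deviation from any given point with probability above $0.3$. Hence
$$\mathbb P\Big(|\check L_{ij}-L^*_{ij}|\ge\frac{\sigma\|V_j\|_2}{2\sqrt p}\ \text{ and }\ L^*\in\mathcal L\Big)\ge0.15-0.05=0.1.$$
Sum over $(i,j)$. The two bounds follow from $\sum_j\|V_j\|_2^2=r$ and $\sum_j\|V_j\|_2\ge r/\sqrt\gamma=\sqrt{rn/\mu}$. ∎

## E Technical lemmas

**Lemma 6.** *Let $(f_k,\omega_k)_{k\le m}$ be independent pairs. Suppose that $\omega_k$ is Bernoulli$(p)$ and that $f_k:\mathbb R\to\mathbb R$ is a random $\omega_k$-Lipschitz function with $f_k(0)=0$. Let $\mathcal S\subset\mathbb R^m$ be compact and contain $0$. For $u>0$, with probability at least $1-e^{-u}$,*
$$\sup_{x\in\mathcal S}\sum_k\big(\mathbb Ef_k(x_k)-f_k(x_k)\big)\lesssim\mathbb E\sup_{x\in\mathcal S}\sum_k\varepsilon_k\omega_kx_k+\sqrt{pu}\,\sup_{x\in\mathcal S}\|x\|_2+u\sup_{x\in\mathcal S}\|x\|_\infty.$$

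**Proof.** Call the left side $Z$. Symmetrisation and the contraction principle for Rademacher sums [16, Chapters 4 and 6] give
$$\mathbb EZ\le2\,\mathbb E\sup_x\sum_k\varepsilon_kf_k(x_k)\le2\,\mathbb E\sup_x\sum_k\varepsilon_k\omega_kx_k.$$
We then use Talagrand's inequality in the form of [15, Theorem 1.1]. Consider a countable supremum of sums of independent centred terms bounded by $B$, where each sum has variance at most $v$. With probability at least $1-e^{-u}$, it satisfies
$$Z\le2\,\mathbb EZ+\sqrt{2vu}+4Bu.$$
By continuity we may restrict to a countable dense subset of $\mathcal S$. The lemma follows with $B=2\sup_x\|x\|_\infty$ and $v=p\sup_x\|x\|_2^2$. ∎

**Lemma 7 (known inequalities).**

*(a) Bernstein.* A sum of independent centred variables bounded by $B$, with total variance at most $v$, exceeds $\sqrt{2vu}+Bu$ with probability at most $e^{-u}$. Consequently, the largest absolute value of $m\ge2$ such sums has expectation $O(\sqrt{v\log m}+B\log m)$. Likewise, a sum $S$ of independent variables in $[0,B]$ is $O(\mathbb ES+Bu)$ with probability at least $1-e^{-u}$.

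*(b) Matrix Chernoff [21].* Let $S$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\gamma$, with $\mathbb ES=qI$. Then $\frac q2I\preceq S\preceq2qI$ with probability at least $1-2re^{-q/(8\gamma)}$.

*(c) Bandeira and van Handel [3].* Let $\omega\in\{0,1\}^{n\times n}$ be fixed, with at most $d$ ones in each row and column. Then $\mathbb E\|(\varepsilon_{ij}\omega_{ij})_{i,j}\|_{\rm op}\lesssim\sqrt d+\sqrt{\log n}$.
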